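# The Optimal Regret of Ordinal Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal Bayesian optimisation models an ill-conditioned or discontinuous objective as a Gaussian process seen through unknown monotone warpings of every input and of the output. Its existing analysis concerns only a fitted latent space. We determine the optimal Bayesian regret on the original domain, up to logarithmic factors, for smooth priors including the squared exponential and Matérn 5/2. Over all monotone warpings, the optimal regret after $N$ evaluations is $N^{3/4}$ in every dimension. It falls to $\sqrt N$, the rate for a known metric, as soon as two variables each take four separated latent values. The warpings may have jumps and unbounded distortion, and the bounds are polylogarithmic in the size of the domain. The algorithm uses only the order of the inputs and the ranks of the observations.

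## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb X} g(x),\qquad g(x)=f\big(\phi_1(x_1),\dots,\phi_d(x_d)\big),$$

where $f$ is drawn from a Gaussian process (GP), the $\phi_j$ are unknown nondecreasing maps, and noisy evaluations of $g$ can only be ranked.

When the $\phi_j$ are the identity and values are observed, this is standard Bayesian optimisation (BO; Srinivas et al., 2010). For smooth priors the optimal regret is then of order $\sqrt N$ up to logarithms. See Scarlett (2018) for dimension one, Iwazaki (2025) for high-probability bounds, and Zheng (2026) for bounds in expectation.

The scales of a problem are often unknown, which has motivated parametric warpings of the output (Snelson et al., 2004) and of the inputs (Snoek et al., 2014). Picheny, Vakili and Artemev (2019) proposed to keep nothing but orderings, in order to handle discontinuities and severe ill-conditioning. They analysed regret in the latent space fitted by their algorithm. They suggested that a result in the original space would need restrictive hypotheses such as Lipschitz continuity, which the approach is meant to avoid.

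We show that no such hypothesis is needed, and we find the price of ignoring the metric. Up to logarithmic factors, the optimal expected regret is as follows.

| Class of warpings | Optimal regret |
|---|---|
| All monotone warpings, any $d\ge1$ | $N^{3/4}$ |
| Two variables with four separated latent values each, or three variables with two each | $N^{1/2}$ |

The difficulty is that a warping can squeeze a large latent region, containing the optimum, into a tiny part of the domain. Our algorithm uses the random function as a ruler, since its values on the two sides of a squeezed region are unlikely to agree. Heuristically, checking a whole axis for discrepancies of size $\eta$ costs $\eta^{-3}$ evaluations, and a large region escapes a check on $q$ parallel lines with probability $\eta^q$. Balancing $\eta^{-3}$ against $N\eta^q$ gives $N^{3/4}$ for one line and $\sqrt N$ for three.

The closest guarantee we know of is due to Ketabati Augustinsson and Bridges (2026). It covers a finite library of smooth diffeomorphisms with bounded derivatives, under hypotheses that keep the objective smooth in the original coordinates. Kayal et al. (2025) treat preference feedback with a known input geometry. Slivkins (2011) and Bull (2015) learn a metric from the observations, with guarantees that depend on regularity conditions on the reward function.

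Our algorithm borrows zooming (Kleinberg et al., 2008), successive elimination (Even-Dar et al., 2006) and sparse grids (Smolyak, 1963). A bound on the expected number of near-optimal cells also appears in Zheng (2026), for a known metric. We need one that holds jointly with the event that the ruler fails.

## 2 Model

### 2.1 Definitions and main hypothesis

**Ordered domain.** Each variable ranges over a finite ordered set, identified with $\{0,\dots,M\}$, where $M=2^b$ and $b\ge1$. Thus $\mathbb X=\{0,\dots,M\}^d$. Taking $b=64$ accommodates all double-precision numbers. Our bounds are polynomial in $b$, so $M$ may be far larger than $N$. Corollary 1 treats continuous domains.

**Warpings.** Let $\mathbb S=[0,1]^d$. A *warping* is a map $\phi(x)=(\phi_1(x_1),\dots,\phi_d(x_d))$ in which each $\phi_j:\{0,\dots,M\}\to[0,1]$ is nondecreasing. It is *$\kappa$-spread* if at least one of the following holds:

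- two of the $\phi_j$ each take four values that are pairwise at least $\kappa$ apart;
- three of the $\phi_j$ satisfy $\phi_j(M)-\phi_j(0)\ge\kappa$.

This condition says nothing about where those values are taken, or about the other variables.

**Latent GP.** Write $\|f\|$ for the supremum over $\mathbb S$ of $|f|$, $|\nabla f|$ and $\|\nabla^2f\|_{\rm op}$.

**Assumption 1.** *The function $f$ is a centred Gaussian random element of $C^2(\mathbb S)$ whose reproducing kernel Hilbert space (RKHS) $\mathcal H$ is dense in $C^2(\mathbb S)$.*

This holds for Matérn kernels with $\nu>2$, where $\mathcal H$ contains all polynomials. It holds for the squared exponential kernel, where $\mathcal H$ contains all polynomials times a fixed Gaussian function (Steinwart et al., 2006).

We use three standard facts (Bogachev, 1998): $\|f\|$ has Gaussian tails, every ball of $C^2(\mathbb S)$ has positive probability, and shifts by elements of $\mathcal H$ obey the Cameron–Martin formula.

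**Observations and regret.** Put $g=f\circ\phi$. Evaluating $x_n$ produces
$$y_n=h\big(g(x_n)+\sigma\xi_n\big),$$
where the $\xi_n$ are independent standard Gaussians, $\sigma>0$ is known, and $h$ is an unknown strictly increasing map. The regret is
$$R_N=\sum_{n=1}^N\big(g(x_n)-g^*\big),\qquad g^*=\min_{\mathbb X}g .$$
It compares the points actually evaluated with the best point of the original domain. It is measured in the units of $g$, because those of $h$ are arbitrary. Expectations are over $f$ and the run, with $\phi$ and $h$ fixed beforehand.

### 2.2 The role of the prior

No sublinear bound of this kind holds for a worst-case smooth $f$. Let $f$ depend only on $s_1$, vanish outside $(0.4,0.6)$, and equal $-1$ at $1/2$. Let $\phi_1$ send one random index to $1/2$ and all others outside that interval. A policy sees pure noise until it tries this index, so its regret is linear when $M\gg N$. In particular, our results have no analogue over a Matérn RKHS ball.

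## 3 Bayesian optimisation

Set $L=1+b+\log N$. A *dyadic number* is one of $1,\frac12,\frac14,\dots$

### 3.1 Comparisons

To *compare* a set of points at precision $w\in(0,1]$, evaluate each of them $\lceil C_0Lw^{-2}\rceil$ times, where $C_0=C_0(d,\sigma)$ is a large constant. For two points $x,x'$, consider the fraction of indices $i$ for which the $i$th observation at $x$ exceeds the $i$th at $x'$. We say that $x$ *loses* to $x'$ if this fraction exceeds $\Phi\big(3w/(2\sqrt2\sigma)\big)$, where $\Phi$ is the standard Gaussian distribution function.

The fraction has mean $\Phi\big((g(x)-g(x'))/(\sqrt2\sigma)\big)$. By Hoeffding's inequality, except with probability $e^{-c(\sigma)C_0L}$,
$$g(x)-g(x')\ge2w\ \Longrightarrow\ x\text{ loses to }x'\ \Longrightarrow\ g(x)-g(x')>w.\tag{1}$$

### 3.2 Domain decomposition

A *node* is an interval $I=[i2^m,(i+1)2^m]\subseteq[0,M]$, with integers $i\ge0$ and $m\ge1$. The nodes form a binary tree with $b$ depths. The *latent length* $|I|_j$ is the increment of $\phi_j$ over $I$.

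A *line* in direction $j$ is obtained by fixing all coordinates except $x_j$. It is a *corner line* if each fixed coordinate is $0$ or $M$. A node determines two endpoints on every line.

Given a set $W$ of lines in direction $j$, we *test* a node at precision $w$ by comparing its endpoints on each line of $W$. It *passes* if one endpoint loses to the other on some line. Let $\mathcal T(j,W,w)$ be the tree of nodes that pass and whose ancestors all pass. Tests are run only when needed, and each tree stores its results. The *points* of a set of nodes are their endpoints and midpoints, together with $0$ and $M$.

A *scan of size $m$* from $z\in\{0,\dots,M\}$ lists the nodes of the tree that meet $[z,M]$ in depth-first order (node, left subtree, right subtree), and keeps the first $m$. It then does the mirror image for $[0,z]$. Only the root and children of kept nodes need to be tested.

### 3.3 Algorithm

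The parameter $A\in[1,N]$ sets the exploration budget. The algorithm needs neither the kernel nor $\kappa$. It halts whenever $N$ evaluations have been used.

**Algorithm 1.**

1. For each axis $i$ and each dyadic $u\in[A^{-1/3},1]$, compute the whole tree for the corner lines in direction $i$ at precision $u$. Let $Z_i(u)$ be its set of points.
2. Let $W_j(u)$ consist of the corner lines in direction $j$, together with the lines in direction $j$ that have one fixed coordinate $x_i\in Z_i(u)$ and all others equal to $0$. Set $X_0=\{0,M\}^d$.
3. For $k=1,\dots,K=\lfloor\frac12\log_2A\rfloor$, do the following.
   - **Scales.** Let $r_k=2^{-k}$, and let $t_k$ be the smallest dyadic number that is at least $(Ar_k^2)^{-1/3}$. Let $\mathcal D_k$ be the set of dyadic numbers in $[t_k,1]$. For $a\in\mathcal D_k$ put
   $$u(a)=\max\{t_k,(t_k/a)^3\},\qquad m(a)=\lceil b(2+2L/a)\rceil,$$
   $$\mathcal T_{k,j,a}=\mathcal T\big(j,W_j(u(a)),ar_k\big).$$
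   - **Scans.** For all $x\in X_{k-1}$, all $j$ and all $a\in\mathcal D_k$, scan $\mathcal T_{k,j,a}$ from $x_j$ with size $m(a)$. Let $P_j(x_j,a)$ be the points of the kept nodes.
   - **Candidates.** Let $\mathcal C_k$ consist of one arbitrary point of $X_{k-1}$ and all the grids $\prod_jP_j(x_j,a_j)$ with $x\in X_{k-1}$, $a_j\in\mathcal D_k$ and $a_1\cdots a_d\ge t_k^3$.
   - **Abort rule.** If the scans would exceed $Nr_k^2$ evaluations, or if $|\mathcal C_k|>Nr_k^4$, stop and spend the remaining budget on one point of $X_{k-1}$.
   - **Elimination.** Let $\varepsilon_k=dLr_k^2$. For $w=1,\frac12,\dots$, while $w\ge\varepsilon_k$, compare the remaining candidates at precision $w$ and discard each one that loses to another. Call the survivors $X_k$.
4. Spend the remaining budget on one point of $X_K$.

## 4 Analysis

We write $X\lesssim Y$ for $X\le CL^{C'}Y$. The exponent $C'$ depends only on $d$. Constants $c,C$ may depend on $d$, $\sigma$ and the prior, and also on $\kappa$ in statements about spread warpings. They do not otherwise depend on $\phi$ or $h$.

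Draw the noise in advance for every comparison that the algorithm could make. All the trees are then defined, whether or not they are explored. Let $\mathcal G$ be the event that $\|f\|\le L$ and that (1) holds for all these comparisons. There are at most $e^{C(d)L}$ of them, so for large $C_0$,
$$\mathbb P(\mathcal G^c)\le CN^{-2}.\tag{2}$$

Let $x^*$ be the lexicographically first minimiser of $g$, and let $s^*=\phi(x^*)$. Two quantities control the regret.

The first measures the near-optimal region. For $0\le k\le K$, partition $\mathbb S$ into cubic *cells* of side $r_k=2^{-k}$, and put $\delta_k=4dL^2r_k^2$. A cell is *promising* if it contains some $\phi(x)$ with $g(x)\le g^*+2\delta_k$. Let $H_k$ be the number of promising cells.

The second records failure of the ruler. At level $k$, a node $I$ is *critical* for axis $j$ if $x_j^*$ lies in its interior and $|I|_j>r_k$. Ancestors of critical nodes are critical. Let $\alpha_j$ be the largest $a\in\mathcal D_k$ for which all these nodes belong to $\mathcal T_{k,j,a}$, and set $\alpha_j=0$ if there is no such $a$. Level $k$ is *blind* on the event
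$$B_k=\{\alpha_1\cdots\alpha_d<t_k^3\}.$$

**Lemma 1.** *On $\mathcal G$,*
$$R_N\lesssim A+\frac NA+\sum_{k=1}^K\big(AH_{k-1}+Nr_k^2\mathbf 1_{B_k}\big).$$

*Proof.* See Appendix A.1.

**Lemma 2.** *For every warping, $\mathbb E[H_k\mathbf 1_{\mathcal G}]\lesssim1$ and $\mathbb P(B_k\cap\mathcal G)\lesssim t_k/r_k$. For every $\kappa$-spread warping, $\mathbb P(B_k\cap\mathcal G)\lesssim t_k^3$.*

*Proof.* See Appendix A.2.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E R_N\lesssim A+NA^{-1/3}\quad\text{for every warping},$$
$$\mathbb E R_N\lesssim A+N/A\quad\text{for every }\kappa\text{-spread warping}.$$
*Thus $A=N^{3/4}$ gives regret $\lesssim N^{3/4}$ for all warpings. The choice $A=\sqrt N$ gives regret $\lesssim\sqrt N$ for spread warpings and $\lesssim N^{5/6}$ for all others.*

*Proof.* Since $R_N\le2N\|f\|$, the Cauchy–Schwarz inequality and (2) give $\mathbb E[R_N\mathbf 1_{\mathcal G^c}]\le C$. On $\mathcal G$, take expectations in Lemma 1 and apply Lemma 2. We have $K\lesssim1$ and $t_k\le2(Ar_k^2)^{-1/3}$. Hence the blindness term of each level is $\lesssim Nr_kt_k\le2NA^{-1/3}$ in general, and $\lesssim Nr_k^2t_k^3\le8N/A$ for spread warpings. ∎

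**Corollary 1.** *Let the domain be $[0,1]^d$, and let each $\phi_j:[0,1]\to[0,1]$ be nondecreasing. Suppose that for each $j$ the interval $[0,1]$ splits into intervals of length at least $1/\Gamma$ on which $\phi_j$ is $\Gamma$-Lipschitz, with arbitrary jumps between them. Run Algorithm 1 on the uniform grid with $b=\lceil\log_2(3\Gamma N)\rceil$. Then Theorem 1 holds for the regret against $\inf g$. In particular, its dependence on $\Gamma$ is polylogarithmic.*

*Proof.* Every coordinate value is within $1/M$ of a grid value in the same piece. Their latent images differ by at most $1/N$. Discretisation therefore adds at most $\sqrt d\,\mathbb E\|f\|$ to the regret. For $N\ge4/\kappa$, a $\kappa$-spread warping is $\kappa/2$-spread on the grid. ∎

## 5 Lower bounds

Both exponents are optimal, even for policies that observe $g(x_n)+\sigma\xi_n$ directly.

**Theorem 2.** *Under Assumption 1 there are $c>0$ and $N_0$ such that the following hold for all $N\ge N_0$, all $M\ge N$ and every policy.*

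1. *Some warping gives $\mathbb ER_N\ge cN^{3/4}/(\log N)^5$, even if the policy is told $f$. One may take $\phi_1$ to have four values pairwise at least $1/100$ apart, and the other $\phi_j$ to be constant.*
2. *The warping $\phi(x)=x/M$ gives $\mathbb ER_N\ge c\sqrt N$.*

*Proof.* See Appendices A.3 and A.4.

Part 1 also shows that one variable with separated values is not enough for the rate $\sqrt N$. Part 2 adapts the testing argument of Scarlett (2018) to our setting. Its warping is $1/4$-spread when $d\ge2$.

## 6 Concluding comments

Discarding the input and output metrics raises the optimal regret exponent from $1/2$ to $3/4$ in the worst case. For spread warpings it costs only logarithmic factors, because each variable supplies parallel lines on which the others can be measured.

Our logarithmic factors grow with $d$ and have not been optimised, and we make no claim about performance at small budgets. We have not analysed the variational algorithms of Picheny et al. Rougher priors such as Matérn 3/2 remain open, as does attaining both optimal rates with a single tuning.

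## Appendix A.1: Proof of Lemma 1

Work on $\mathcal G$.

**Counting nodes.** By (1), a node that passes at precision $w$ has latent length greater than $w/L$. Nodes of equal depth have disjoint interiors. A tree in Step 1 therefore has at most $bL/u$ nodes. Hence $|W_j(u)|\lesssim1/u$, and Step 1 uses $\lesssim A$ evaluations, each with regret at most $2L$.

Similarly, if $z\le z'$ and $\phi_j(z')-\phi_j(z)\le2r_k$, then
$$\text{at most }m(a)\text{ nodes of }\mathcal T_{k,j,a}\text{ meet }[z,z'].\tag{3}$$
Indeed, at each depth at most $2L/a$ of them lie inside the interval, and at most two others meet it.

**Elimination.** Let $g_k=\min_{\mathcal C_k}g$. By (1), every candidate with $g\le g_k+\varepsilon_k$ survives. After the round at precision $w$, all remaining candidates have $g<g_k+2w$. It follows that
$$\max_{X_k}g\le g_k+\delta_k\le\max_{X_{k-1}}g+\delta_k.\tag{4}$$
This also holds if no round is run, since then $\delta_k>2L$.

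Summing over the rounds, the total of $g(x_n)-g_k$ during elimination is $\lesssim|\mathcal C_k|/r_k^2$. If $g_k\le g^*+\varepsilon_k$, the same bound holds for the regret itself, since $\varepsilon_k\le w$ in every round.

**Following the minimiser.** Call $x$ a *$k$-tracker* if $|\phi(x)-s^*|_\infty\le r_k$ and $g(x)\le g^*+\varepsilon_k$, where $\varepsilon_0=dL$.

Any box that contains $x^*$ and has latent sides at most $r_k$ has a vertex that is a $k$-tracker. To see this, choose a random vertex whose latent image has mean $s^*$. The linear term in Taylor's formula averages to zero, so the mean value of $g$ is at most $g^*+dLr_k^2/2$. In particular, $X_0$ contains a $0$-tracker.

Suppose $x\in X_{k-1}$ is a $(k-1)$-tracker, and level $k$ is neither blind nor aborted. We claim that $X_k$ contains a $k$-tracker.

Fix $j$, and assume $x_j\le x_j^*$, the other case being symmetric. In the rightward scan of $\mathcal T_{k,j,\alpha_j}$, every node listed no later than a critical node has its left endpoint below $x^*_j$. Such a node meets $[x_j,x_j^*]$. By (3), all critical nodes are kept.

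Consequently $P_j(x_j,\alpha_j)$ contains points $z\le x_j^*\le z'$, possibly equal, at latent distance at most $r_k$:

- If no node is critical, then $x_j^*\in\{0,M\}$ or the root has latent length at most $r_k$.
- Otherwise, take the deepest critical node. Either $x_j^*$ is its midpoint, or $x_j^*$ is interior to one of its halves. That half is a non-critical node, so it has latent length at most $r_k$.

Since $\prod_j\alpha_j\ge t_k^3$, all vertices of the resulting box are candidates. One of them is a $k$-tracker, and it survives. This proves the claim.

**Cost of a level.** Suppose $X_{k-1}$ contains a $(k-1)$-tracker. Then $\phi(X_{k-1})$ lies in the $H_{k-1}$ promising cells of side $2r_k$. This follows from (4), and is immediate for $k=1$.

Fix one of these cells and an axis $j$. The relevant coordinates $x_j$ lie in an interval $[z,z']$ as in (3). A node kept by a scan from this interval either meets it, or is among the first $m(a)$ nodes wholly to its right, or is among the first $m(a)$ wholly to its left, in the respective orders. All these scans together therefore keep at most $3m(a)\lesssim1/a$ nodes.

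Each test uses $\lesssim u(a)^{-1}(ar_k)^{-2}$ evaluations, and $u(a)a^3\ge t_k^3\ge1/(Ar_k^2)$. For each allowed $(a_1,\dots,a_d)$, the cell contributes $\lesssim\prod_j a_j^{-1}\le t_k^{-3}$ candidates. Hence
$$\#\{\text{evaluations needed by the scans}\}+|\mathcal C_k|/r_k^2\lesssim AH_{k-1}.\tag{5}$$

**Summation.** Let $k_0$ be the first level that is blind or aborted, with $k_0=K+1$ if there is none. By (5), each level $k<k_0$ has regret $\lesssim AH_{k-1}$.

By (4), every point of every set $X_k$ constructed with $k\ge k_0-1$ has $g-g^*\lesssim r_{k_0}^2$. The same bound holds for $g_k-g^*$ when $k\ge k_0$. At a level $k\ge k_0$, the abort rule makes both the scan regret and the total of $g(x_n)-g_k$ during elimination $\lesssim Nr_k^2$. The regret from level $k_0$ onwards, including the final repeated point, is therefore $\lesssim Nr_{k_0}^2$.

If level $k_0$ is blind, this term appears in the lemma. If it is aborted, (5) gives $Nr_{k_0}^2\lesssim AH_{k_0-1}$. If $k_0=K+1$, then $Nr_{k_0}^2\le N/A$. ∎

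## Appendix A.2: Proof of Lemma 2

Fix the level, and write $r=r_k$ and $t=t_k$. The critical nodes depend on $f$ through $x^*$, and a plain union bound over their positions would lose powers of $r$. We avoid this loss by perturbing $f$ in directions that change the ruler but keep the minimiser nearly in place.

### Slopes and perturbations

A *segment* in direction $j$ runs from $s$ to $s+\ell e_j$ inside $\mathbb S$, where $\ell\ge0$. Its *slope* is the functional
$$Df=\int_0^1\partial_jf(s+v\ell e_j)\,dv.$$
A node and a line determine a segment through $\phi$. All distances between lines below are latent distances. On $\mathcal G$, (1) gives the following fact.

> **(F)** If $a\in\mathcal D_k$ and $a>\alpha_j$, then some critical node for axis $j$ has $|Df|<2a$ on every line of $W_j(u(a))$, and in particular on every corner line.

Call a family of at most $d+3$ segments *admissible* for $p\in\mathbb S$ if:

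- at most one direction occurs more than once, and the segments in that direction lie on lines pairwise at least $\kappa/4$ apart;
- each segment has length at least $\kappa/4$, or lies on a line at distance at least $\kappa/4$ from $p$.

When no spread is assumed, take $\kappa=1$ in this definition.

**Lemma 3.** *There is a finite-dimensional space $V\subset\mathcal H$ in which the following functions can be chosen with uniformly bounded norms.*

*(a) For each $p\in\mathbb S$ and each $q\in\{2|s|^2\}\cup\{s_is_j\}_{i,j}$, a function $\chi$ with $\nabla\chi(p)=0$ and $\|\nabla^2\chi-\nabla^2q\|_{\rm op}\le1/(8d^2)$ on $\mathbb S$.*

*(b) For each family admissible for $p$, with slopes $D_1,\dots,D_m$, functions $\chi_1,\dots,\chi_m$ with $\nabla\chi_l(p)=0$ and $D_i\chi_l=\mathbf 1_{i=l}$.*

*Moreover, every slope of $f$ has variance at least $c$, and $\operatorname{Cov}(\nabla f(s))\succeq cI$ for all $s$.*

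*Proof.* Put in $V$ sufficiently close $C^2$ approximations $\tilde1,\tilde s_i,\tilde q\in\mathcal H$ of the functions $1,s_i,q$. The Jacobian of $(\tilde s_i)_i$ is close to the identity. So $\chi=\tilde q-\sum_i c_i\tilde s_i$ satisfies (a) for suitable bounded $c_i$.

Every continuous linear functional $D$ satisfies $\operatorname{Var}(Df)\ge(D\chi)^2/\|\chi\|_{\mathcal H}^2$. Taking $\chi$ to be a combination of the $\tilde s_i$ gives the variance bounds.

For (b), we first show that the slopes and the $d$ partial derivatives at $p$ are linearly independent on $C^2(\mathbb S)$. Values and first derivatives at distinct points are independent, by polynomial interpolation. Segments of length zero give distinct derivative functionals at points other than $p$.

The other slopes are multiples of differences of values. A relation among them would require a cycle in the graph whose edges are these segments. In a cycle, every direction used occurs at least twice. All its edges would then have one direction and lie on one line, which admissibility forbids.

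By density, the map $\chi\mapsto(\nabla\chi(p),D_1\chi,\dots,D_m\chi)$ is onto when restricted to some finite-dimensional subspace of $\mathcal H$. It stays onto for nearby configurations, because the functionals are continuous in their parameters on that subspace.

For each list of directions, the admissible configurations, including $p$, form a compact set. Finitely many subspaces therefore suffice, and we add them to $V$. The smallest singular value of the map on $V$ is continuous and positive, hence bounded below. This proves (b). ∎

Let $\beta$ be the standard Gaussian vector of coefficients of $f$ along an orthonormal basis of $V$. We have $\mathbb P(|\beta|>L)\le CN^{-d}$, while $H_k\le N^{d/2}$ and $t^3\ge1/N$. We may therefore add the condition $|\beta|\le L$ to $\mathcal G$.

For a cell $Q$ with centre $p$, let $O_Q=\{|s^*-p|\le C_1L^2r\}$, where $C_1$ is a large constant. For every $f$,
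$$\sum_Q\mathbf 1_{O_Q}\lesssim1.\tag{6}$$

**Lemma 4.** *Let $Q$ be a cell with centre $p$, and let $D_1,\dots,D_m$ be slopes, with $0\le m\le d+3$. Suppose $\chi_1,\dots,\chi_m\in V$ have bounded norms, have zero gradient at $p$, and satisfy $|\det(D_i\chi_l)|\ge\vartheta$.*

*Let $E$ be an event determined by $f$ on which $|\beta|\le L$, the cell $Q$ is promising, and $|D_if|\le a_i$ for all $i$. Let $E^+$ be any event that contains $E+\zeta$ for all $\zeta\in V$ with $\|\zeta\|\le1$ and $\nabla\zeta(p)=0$. Then*
$$\mathbb P(E)\lesssim\vartheta^{-1}a_1\cdots a_m\,\mathbb P(O_Q\cap E^+).$$

*Proof.* Let $\psi$ be given by Lemma 3(a) for $q=2|s|^2$, so that $\psi(s)-\psi(p)\ge|s-p|^2$. For $v\in[0,1]^m$ set
$$\zeta_v=\frac cL\Big(C\psi+\sum_lv_l\chi_l\Big).$$
Choose $C$ large and then $c$ small. Then $\|\zeta_v\|\le1$, $\|\zeta_v\|_{\mathcal H}\le1/L$, and
$$\frac cL|s-p|^2\le\zeta_v(s)-\zeta_v(p)\le\frac1L|s-p|^2 .$$

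Take $f\in E$, and let $s_0\in Q$ be a point witnessing that $Q$ is promising. Any minimiser $s'$ of $f+\zeta_v$ over $\phi(\mathbb X)$ satisfies $\zeta_v(s')\le\zeta_v(s_0)+2\delta_k$. This gives $|s'-p|\le C_1L^2r$. Hence $E+\zeta_v\subseteq O_Q\cap E^+$.

By the Cameron–Martin formula, identifying $\zeta_v$ with its coefficient vector,
$$\mathbb P(E+\zeta_v)=\mathbb E\big[\mathbf 1_E\,e^{-\langle\beta,\zeta_v\rangle-\|\zeta_v\|_{\mathcal H}^2/2}\big]\ge e^{-3/2}\,\mathbb P(E).$$

For a fixed function $f$, the condition $f-\zeta_v\in E$ forces $|D_i(f-\zeta_v)|\le a_i$ for all $i$. This confines $v$ to a set of volume at most $\vartheta^{-1}\prod_i(2La_i/c)$. Integrate the last display over $v$ and apply Fubini's theorem. ∎

Taking $m=0$ and summing over $Q$ with (6) gives $\mathbb E[H_k\mathbf 1_{\mathcal G}]\lesssim1$.

For the bounds on $B_k$, note that the cell containing $s^*$ is promising. Given that cell, at most $2b$ nodes per axis can be critical. Indeed, at each depth at most two latent intervals of length greater than $r$ meet a given interval of length $r$. Also, $(\alpha_1,\dots,\alpha_d)$ takes $\lesssim1$ values. Union bounds over these choices cost only logarithmic factors.

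### Arbitrary warpings

Each axis has at most $b/r$ nodes of latent length greater than $r$. Fact (F) with $a=t$ and the variance bound give
$$\mathbb P(\{\alpha_j=0\}\cap\mathcal G)\lesssim t/r.$$

It remains to consider a fixed value of $\alpha$ with all $\alpha_j\ge t$ and $\prod_j\alpha_j<t^3$. Number the axes so that $\Lambda=\phi_1(M)-\phi_1(0)$ is the largest range. Put $J=\{j\ge2:\alpha_j<1\}$. Then $\prod_{j\in J}\alpha_j<t^2$, so $J$ is nonempty. By (F), each $j\in J$ has a critical node with $|Df|<4\alpha_j$ on all corner lines. In particular, $\Lambda>r$.

Fix the cell $Q\ni s^*$, with centre $p$, and fix these nodes. Choose $z\in\{\phi_1(0),\phi_1(M)\}$ with $|z-p_1|\ge\Lambda/2$. For $j\in J$, let $D_j$ be the slope of its node on a corner line with first latent coordinate $z$. Let $\chi_j$ be given by Lemma 3(a) for $q=s_1s_j$.

The bounding box of $\phi(\mathbb X)$ lies within distance $2\sqrt d\Lambda$ of $p$. Comparing $\chi_l$ with $(s_1-p_1)(s_l-p_l)$ therefore gives
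$$\big|D_j\chi_l-(z-p_1)\mathbf 1_{j=l}\big|\le\frac{\Lambda}{4d},\qquad j,l\in J.$$
The submatrix indexed by $J'=\{j\in J:\alpha_j\le\Lambda\}$ thus has determinant at least $(\Lambda/4)^{|J'|}$ in absolute value.

Let $E$ be the event that $\|f\|\le L$, $|\beta|\le L$, $s^*\in Q$, and $|D_jf|\le4\alpha_j$ for all $j\in J$. Apply Lemma 4 to the slopes indexed by $J'$. By the Hessian bounds on $f$ and $\zeta$, we may take
$$E^+=\big\{|\partial_jf(\phi(0))|\le4\alpha_j+3\sqrt d\,L\Lambda\ \text{ for all }j\in J\big\}.$$
This event does not depend on $Q$. By the covariance bound, its probability is $\lesssim\prod_{j\in J}\max(\alpha_j,\Lambda)$. Summing over $Q$ with (6), the probability of $\mathcal G$ together with this value of $\alpha$ is
$$\lesssim\prod_{j\in J'}\frac{\alpha_j}\Lambda\ \prod_{j\in J}\max(\alpha_j,\Lambda)=\prod_{j\in J}\alpha_j<t^2\le t/r.$$

### Spread warpings

Lemma 3(b), Lemma 4 and (6) give the following principle. Suppose that each cell is assigned $\lesssim1$ deterministic families of $m$ segments, admissible for its centre. Consider the event that $\mathcal G$ holds and that a family assigned to the cell of $s^*$ has $|D_if|\le a_i$ for all $i$. This event has probability $\lesssim a_1\cdots a_m$.

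It is therefore enough to exhibit, in each case of $B_k$, such a family whose bounds have product $O(t^3)$. Write $p$ for the centre of the cell of $s^*$.

**Case 1: all $\alpha_j>0$.** For each $j$ with $\alpha_j<1$, some other axis has range at least $\kappa$. So some corner line in direction $j$ is at distance at least $\kappa/2$ from $p$. By (F), a critical node has $|Df|<4\alpha_j$ on it. These segments have distinct directions, and the product of their bounds is at most $4^dt^3$.

**Case 2: some $\alpha_j=0$, and three axes have range at least $\kappa$.** There are four corner lines in direction $j$ that are pairwise at least $\kappa$ apart. Three of them are at distance at least $\kappa/2$ from $p$. Apply (F) with $a=t$ on these three lines.

**Case 3: some $\alpha_j=0$, and two axes $i,i'$ have four separated values each.** Label them so that $i\ne j$. Call a node *long* if $|I|_i>\kappa/4$. There are at most $4b/\kappa$ long nodes.

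Let $Z^*$ be the set of points of the long nodes. It is deterministic. By the deepest-node argument of Appendix A.1, every value of $\phi_i$ is within $\kappa/4$ of $\phi_i(Z^*)$. So $\phi_i(Z^*)$ contains four values pairwise at least $\kappa/2$ apart.

For each long node, take the largest absolute increment of $g$ across it on a corner line in direction $i$. Let $U$ be the minimum of this quantity over long nodes. Then some long node has $|Df|\le4U/\kappa$ on every corner line.

If $U\ge2u$, all long nodes pass at precision $u$, so $Z^*\subseteq Z_i(u)$. The set $W_j(u)$ then contains four deterministic lines pairwise at least $\kappa/2$ apart. Three of them are at distance at least $\kappa/4$ from $p$, and we call these the *distant lines*. There are three subcases.

- *$U\ge2$.* Since $u(t)=1$, fact (F) with $a=t$ gives a bound $2t$ on each distant line.
- *$2t\le U<2$.* Let $a$ be the smallest element of $\mathcal D_k$ with $2u(a)\le U$. It exists because $u(1)=t$, and $a>t$ because $u(t)=1$. Minimality gives $2u(a/2)>U\ge2t$, hence $U<16(t/a)^3$. Take the three segments given by (F) on the distant lines, each with bound $2a$. Add one long segment, with bound $64(t/a)^3/\kappa$.
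- *$U<2t$.* Take the long node on two corner lines that differ in coordinate $i'$, each with bound $8t/\kappa$. Add the critical node given by (F) for $a=t$, on a corner line at distance at least $\kappa/2$ from $p$, with bound $2t$.

Each of these families is admissible, and each product is $O(t^3)$. ∎

## Appendix A.3: Proof of Theorem 2, part 1

Set $\phi_j\equiv0$ for $j\ge2$, and regard $f$ as a function on $[0,1]$. Let $\mathcal R$ be the supremum of $\mathbb ER_N$ over the maps $\phi_1$ that have four values pairwise at least $1/100$ apart. Choose $n=2^K$ with $N^{1/4}\le n<2N^{1/4}$. Notation in this appendix is independent of the algorithm.

We shall hide the optimum between two latent intervals on which $f$ takes similar values. The warping must be independent of $f$, so it cannot match the shapes of the two pieces. We therefore first construct a random sequence whose law barely changes under a small distortion.

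### A nearly invariant sequence

We use recursive splitting, in the manner of Dubins and Freedman (1967). Let $v_0=0$, and let $v_n$ be uniform on $[0.15,0.2]$. For each dyadic index interval $[l,u]$ of depth $k\in\{0,\dots,K-1\}$, with midpoint $m$, define $v_m$ by
$$Y=\log\frac{v_m-v_l}{v_u-v_m}\sim\mathcal N(0,\gamma_k^2),\qquad\gamma_k=(k+1)^{-2}.$$
All these draws are independent. Call the resulting law $\mu$.

A split multiplies a length by at most $\frac12e^{|Y|/2}$. By a union bound, with probability at least $0.99$ we have $|Y|\le C(k+1)^{-3/2}$ at all splits of all depths $k$. All gaps $v_i-v_{i-1}$ are then at most $C_2/n$, for an absolute constant $C_2$. Call an increasing sequence *regular* if it satisfies this gap bound, starts at $0$ and ends in $[0.15,0.2]$.

A splitting ratio differs from $1/2$ by at most $|Y|/4$. Given $v_n$, the expected sum of $(v_u-v_l)^2$ over depth $k$ is therefore at most $(5/8)^k$.

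**Lemma 5.** *Let $\epsilon$ be smaller than a suitable absolute constant. Let $H$ be continuous on $[0,0.2]$ and piecewise $C^2$ with at most two breakpoints, with $H(0)=0$. Suppose $|H'-1|\le\epsilon$ and $|H''|\le\epsilon$, and that the jumps of $H'$ are at most $\epsilon K^{-5/2}$. If $v\sim\mu$, then the law of $(H(v_i))_i$ is within $C\epsilon$ of $\mu$ in total variation, with $C$ absolute.*

*Proof.* The laws of $H(v_n)$ and $v_n$ are within $C\epsilon$. Now condition on $v_n$.

Given all coarser values, the transformed log-ratio at a split is $Y+\Psi(Y)$. Here $\Psi$ is the logarithm of the ratio of the means of $H'$ on $[v_l,v_m]$ and on $[v_m,v_u]$. Let $\omega$ be the oscillation of $H'$ on $(v_l,v_u)$. Then $|\Psi|\le C\omega$. Since
$$\frac{dv_m}{dY}=\frac{(v_m-v_l)(v_u-v_m)}{v_u-v_l},$$
differentiating the two means also gives $|\Psi'|\le C\omega\le1/2$.

By a change of variables and Gaussian integration by parts, the Kullback–Leibler (KL) divergence of the law of $Y+\Psi(Y)$ from that of $Y$ is
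$$\mathbb E\Big[\Psi'-\log(1+\Psi')+\frac{\Psi^2}{2\gamma_k^2}\Big]\le C\omega^2(k+1)^4 .$$
We have $\omega\le\epsilon(v_u-v_l)$, plus at most $2\epsilon K^{-5/2}$ for at most two intervals per depth. By the chain rule, the total divergence is at most
$$C\epsilon^2\sum_{k<K}(k+1)^4\big((5/8)^k+K^{-5}\big)\le C\epsilon^2 .$$
Pinsker's inequality completes the proof. ∎

### Two random warpings

Fix a smooth $f_0$ with $f_0(s)=s$ on $[0,0.3]$, $f_0(s)=s-0.7$ on $[0.7,1]$, and $f_0(1/2)=-1$. For a small absolute constant $\rho$, the event $\mathcal E=\{\|f-f_0\|\le\rho\}$ has positive probability. On $\mathcal E$, the map
$$G=(f|_{[0,0.3]})^{-1}\circ f$$
is defined on $[0.72,0.99]$, and is within $C\rho$ of $s\mapsto s-0.7$ in $C^2$.

Split $\{1,\dots,M\}$ into $n$ equal consecutive blocks. Draw $\tau_i$ uniformly from block $i$, and set $\iota(x)=\#\{i:\tau_i\le x\}$. Draw $v\sim\mu$, and draw $a,a',\lambda$ uniformly from $[0.05,0.1]$, $[0.73,0.82]$ and $[0.9,1.1]$ respectively. These variables are independent of each other and of $f$. Put $m(v,a)=\min\{i:v_i\ge a\}$.

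- The *plain* warping with levels $v$ is $\phi_1(x)=v_{\iota(x)}$.
- The *spliced* warping is defined as follows, with $m=m(v,a)$. Let $s_i=v_i$ for $i<m$, and $s_i=a'+\lambda(v_i-a)$ for $i\ge m$. Set $\phi_1(x)=s_{\iota(x)}$, except that $\phi_1(\tau_m)=1/2$.

Both are nondecreasing.

For $f\in\mathcal E$, define $\pi(f,w,a)$ as follows. It is zero unless the sequence $w$ is regular and avoids the window $[a-2\rho/n,\,a+2\rho/n]$. Otherwise it is the probability, over $\tau$ and the run, that the policy never queries $\tau_{m(w,a)}$ under the plain warping with levels $w$.

### Searching is expensive

Fix $f\in\mathcal E$ and a regular $w$. Let $N_i$ count the queries in block $i$, and let $n_0=\lfloor c_1n^2\rfloor$.

Replace the objective on block $i$ by the constant $f(w_{i-1})$. This changes it by at most $2C_2/n$, and makes it independent of $\tau_i$. In the modified problem, the first $n_0$ queries in the block hit $\tau_i$ with probability at most $n_0n/M$.

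For each fixed $\tau$, stop both runs just before query number $n_0+1$ in the block. The KL divergence between the stopped runs is at most $2n_0C_2^2/(n\sigma)^2$. For small $c_1$, Pinsker's inequality gives
$$\mathbb P(\tau_i\text{ is queried}\mid f,w)\le0.1+\frac{\mathbb E[N_i\mid f,w]}{c_1n^2}.$$

The variable $a$ is independent of the plain run. It gives $m(w,a)=i$ with probability at most $20C_2/n$. For large $n$ this requires $w_{i-1}\ge0.04$, in which case each query in block $i$ has regret at least $0.02$. Also, $w$ meets the window with probability at most $160\rho$ over $a$.

Regular plain warpings belong to the class defining $\mathcal R$. Averaging over $f$, $a$ and $w\sim\mu$ therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\pi(f,w,a)\big]\ge(0.89-160\rho)\,\mathbb P(\mathcal E)-C\mathcal R/n^3.\tag{7}$$

### Failing to search is expensive

Put $\theta=\rho K^{-5/2}$. Say that the splice *matches* if
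$$|G(a')-a|\le\rho\theta/n\qquad\text{and}\qquad|\lambda G'(a')-1|\le\theta .$$
For every $f\in\mathcal E$ and every $a$, this has conditional probability at least $c\rho\theta^2/n$. It does not depend on $v$ or $\tau$.

Given a match, let $H$ be the identity on $[0,a-\rho/n]$, equal to $z\mapsto G(a'+\lambda(z-a))$ on $[a,0.2]$, and affine in between. The middle slope is within $\theta$ of $1$. Lemma 5 therefore applies with $\epsilon=C\rho$.

Let $w=(H(v_i))_i$, and suppose $w$ is regular and avoids the window. Then no $v_i$ lies in $[a-\rho/n,a]$. It follows that $f(s_i)=f(w_i)$ for all $i$, and that $m(v,a)=m(w,a)$. The spliced objective thus equals the plain objective with levels $w$ everywhere except at $\tau_m$. The two runs coincide until that point is queried.

With probability $\pi(f,w,a)$ the point is never queried, and the spliced run then has regret at least $N/2$. The spliced warping also belongs to the class defining $\mathcal R$, since it takes all the values $w_i$ below $a$. By Lemma 5,
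$$\mathcal R\ge\frac{c\rho\theta^2N}{n}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\int\pi(f,w,a)\,\mu(dw)-C\rho\Big)_+\Big].\tag{8}$$

Fix $\rho$ small enough. By (7), either $\mathcal R\ge cn^3$, or the expectation in (8) is at least $\mathbb P(\mathcal E)/2$. Hence
$$\mathcal R\ge c\min\Big\{n^3,\frac{N}{nK^5}\Big\}\ge\frac{c'N^{3/4}}{(\log N)^5}.\qquad∎$$

## Appendix A.4: Proof of Theorem 2, part 2

Take $V$ and $\beta$ from Appendix A.2, and let $s_0$ be the centre of $\mathbb S$. Let $\mathcal E$ be the event that $f$ is within a small constant of $|s-s_0|^2$ in $C^2$ and that $|\beta|\le C$. It has positive probability for large $C$. On $\mathcal E$, the function $f$ is uniformly strongly convex, with minimiser $s_f$ near $s_0$.

Let $\epsilon=N^{-1/4}$, and partition $\mathbb S$ into cells of side comparable to $\epsilon$. For each cell $Q$, combine $\tilde1$ and $\tilde s_1$ into a function $\chi_Q\in V$ of bounded norm that vanishes at the centre of $Q$ and has $\partial_1\chi_Q\ge1/2$.

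For $f\in\mathcal E$ with $s_f\in Q$, put $\bar f=f+\epsilon\chi_Q$. Its minimiser is at distance between $c\epsilon$ and $C\epsilon$ from $s_f$. The gaps $\Delta=f-\min_{\mathbb S}f$ and $\bar\Delta=\bar f-\min_{\mathbb S}\bar f$ therefore satisfy, everywhere,
$$\Delta+\bar\Delta\ge c_2\epsilon^2,\qquad(\bar f-f)^2\le C\epsilon^2(\Delta+\epsilon^2).$$

Let $R(f)$ be the expected regret given $f$. For both functions, replacing the grid minimum by the minimum over $\mathbb S$ changes the regret by $O(N/M^2)=O(1/N)$. The KL divergence between the two runs is thus at most $C(1+R(f)/\sqrt N)$.

Use the Bretagnolle–Huber inequality, $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, for the event $F$ that at least half of the queries have $\Delta\ge c_2\epsilon^2/2$. Either $R(f)\ge\sqrt N$ or the divergence is bounded. In both cases,
$$R(f)+R(\bar f)\ge c\sqrt N.$$

Integrate this over $\mathcal E$. The shifted sets $\{f\in\mathcal E:s_f\in Q\}+\epsilon\chi_Q$ have bounded overlap, because their members have minimisers within $C\epsilon$ of $Q$. The Cameron–Martin densities of the shifts are bounded below on $\mathcal E$. Hence $\mathbb E[\mathbf 1_{\mathcal E}R(\bar f)]\le C\,\mathbb ER_N$, and $\mathbb ER_N\ge c\sqrt N$. ∎
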